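# Minimax SVM Learning by Windowed Gaussians on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhou proved that the multi-Gaussian support vector machine (SVM) on a compact $d$-dimensional submanifold $X$ of $\mathbb R^n$ learns at the rate $(\log^2m/m)^{\theta/(6\theta+d)}$ when the Bayes rule lies in the interpolation space $(L^1(X),H_2^1(X))_\theta$. We find the optimal rate under this hypothesis. A nonconstant Bayes rule requires $\theta\le1/2$. If also $4\theta<d$, which is then automatic for $d\ge3$, the minimax rate is exactly $(\log m/m)^{2\theta/d}$. In all other cases it is $m^{-1/2}$ up to logarithms. These rates are attained by a convex multi-Gaussian SVM that has no tuning parameter and needs no noise condition. For the original algorithm we raise the exponent to $2\theta/(4\theta+d)$, with a further logarithmic gain. When $\theta\le1/2$ and $2\theta<d$, we prove that no choice of its regularization parameter gives a larger exponent.

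**Key words and phrases:** Manifold learning, Gaussian kernels, multi-kernel regularized classifier, interpolation space, minimax rate.

## 1 Introduction and Windowed Multi-Gaussian SVM

Gaussian kernels use only Euclidean distances, yet on a submanifold they can learn at rates governed by the intrinsic dimension. For SVM classification this was shown by Ye and Zhou [17], under a regularity assumption on the Bayes rule alone. Their theorem leaves open what the best rate is under that assumption, and whether their algorithm attains it.

In this paper we determine the **minimax rate** and show that their algorithm misses it by a power of the sample size. That algorithm selects one variance for the whole manifold, whereas a Bayes rule needs small variances only near its jumps. We reach the minimax rate by letting the SVM combine **windowed Gaussians** of many variances.

### 1.1 Classification with the hinge loss

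Let $X\subset\mathbb R^n$, and let $\rho$ be a probability measure on $X\times\{1,-1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. The **Bayes rule** $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$, minimizes $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\ne y\}$. The **excess misclassification error** of a real function $f$ is

$$\Delta(f)=\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X.$$

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge8$, be drawn independently from $\rho$. With $\phi(t)=(1-t)_+$, put

$$\mathcal E(f)=\int\phi(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)).$$

The truncation $\Pi f=\max\{-1,\min\{1,f\}\}$ preserves signs and does not increase the loss. Zhang's inequality [19] gives

$$\Delta(f)\le\mathcal E(\Pi f)-\mathcal E(f_c)\le\mathcal E(f)-\mathcal E(f_c).\tag{1.1}$$

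### 1.2 Gaussians with flexible variances

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space on $\mathbb R^n$ of $K_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. We write $\|\cdot\|_K$ for its norm when $\sigma$ is clear. The algorithm of [17] is

$$f_{\mathbf z,\lambda}=\arg\min_{\sigma>0}\ \min_{f\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.2}$$

By the representer theorem, restricting the kernels to $X$ gives the same classifier. The outer minimum need not be attained. So let $\mathcal O(\sigma)$ be the inner minimum, and let $f_{\mathbf z,\lambda}$ be the inner minimizer at any $\hat\sigma=\hat\sigma(\mathbf z)$ with

$$\mathcal O(\hat\sigma)\le\inf_\sigma\mathcal O(\sigma)+\min\{\lambda,1/\lambda\}/m.\tag{1.3}$$

This includes exact minimizers when they exist. All selections are taken to be measurable.

### 1.3 Windowed multi-kernel classifiers

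Put $\tau=(\log m)/m$ and $J=\lceil\log_2m\rceil$. For $u\in\mathbb R^n$ and $j\ge0$, define a **window** and its weight by

$$\chi_{uj}=K_{2^{-j}}(u,\cdot),\qquad w_{uj}=\Big(\frac1m\sum_{i=1}^m\chi_{uj}(x_i)^2+\tau\Big)^{1/2}.$$

Consider families $g=(g_{ujl})$ with $u\in\{x_1,\dots,x_m\}$, $0\le j,l\le J$ and $g_{ujl}\in\mathcal H_{2^{-j-l}}$. Set

$$F_g=\sum_{u,j,l}\chi_{uj}\,g_{ujl},\qquad\Omega(g)=24\sqrt\tau\sum_{u,j,l}w_{uj}\|g_{ujl}\|_K.$$

The **windowed multi-Gaussian SVM** is

$$F_{\mathbf z}=F_{g_{\mathbf z}},\qquad g_{\mathbf z}\in\arg\min_g\big\{\mathcal E_{\mathbf z}(F_g)+\Omega(g)\big\}.\tag{1.4}$$

Each $g_{ujl}$ may be projected onto the span of its kernel at the sample points. Hence a minimizer exists and solves a second-order cone program with $O(m^2\log^2m)$ variables. The only inputs are the labels and the distances $\|x_i-x_k\|$. Neither $X$, $d$ nor the regularity of $f_c$ is used.

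The ingredients of (1.4) have precedents. Sums of norms are standard in multiple kernel learning [1], and gated kernels appear in [4]. Penalties involving the square root of a local mass were used for trees in [12], and $\ell^1$ penalties were analyzed for the hinge loss in [15].

## 2 Main Results on Riemannian Manifolds

Throughout, $X$ is a compact connected $d$-dimensional $C^\infty$ submanifold of $\mathbb R^n$ without boundary. It carries the induced distance $d_X$ and volume $V$, and $\|\cdot\|_1$ is the norm of $L^1(X,V)$. The space $H_2^1(X)$ is the completion of $C^\infty(X)$ under $\|g\|_{H^1_2}=\sum_{k=0}^2\|\nabla^kg\|_1$. For $0<\theta\le1$, the space $(L^1(X),H_2^1(X))_\theta$ has the norm

$$\|f\|_\theta=\sup_{t>0}t^{-\theta}\mathbb K(f,t),\qquad\mathbb K(f,t)=\inf_g\big\{\|f-g\|_1+t\|g\|_{H_2^1}\big\}.$$

**Definition 1.** *Fix $A\ge1/V(X)$ and $M>V(X)$. The class $\mathcal P_\theta$ consists of all $\rho$ with $d\rho_X\le A\,dV$ and $\|f_c\|_\theta\le M$.*

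The constant functions $\pm1$ have norm $V(X)$, which explains the restriction on $M$. Positive constants $c,C$ may depend on $X\subset\mathbb R^n$, $\theta$, $A$ and $M$, but never on $m$, $\lambda$ or $\rho\in\mathcal P_\theta$.

Theorem 1 of [17] states that, for a suitable $\lambda$,

$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\le C\Big(\frac{\log^2m}m\Big)^{\frac\theta{6\theta+d}}.\tag{2.1}$$

The bound on $\rho_X$ is not displayed in that theorem. It is used in its proof, where Proposition 7 passes from $L^1_{\rho_X}$ to $L^1(X)$. Some such condition is needed, since $\|f_c\|_\theta$ ignores sets of volume zero.

Our first main result is a faster rate under the same hypotheses.

**Theorem 1.** *Let $0<\theta\le1$. The scheme (1.4) satisfies*

$$\sup_{\rho\in\mathcal P_\theta}\mathbb E\,\Delta(F_{\mathbf z})\le C\begin{cases}\left(\dfrac{\log m}m\right)^{2\theta/d},&\text{if }\theta\le\frac12\text{ and }4\theta<d,\\[3mm] m^{-1/2}\log^{3/2}m,&\text{otherwise.}\end{cases}$$

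By Lemma 1 below, $\theta>1/2$ forces $f_c$ to be constant almost everywhere. So for $d\ge3$ the first line covers every nontrivial case. Our second result shows that this line is optimal, including the logarithm.

**Theorem 2.** *For all large $m$, every learning algorithm $\mathbf z\mapsto f_{\mathbf z}$ satisfies*

$$\sup_{\rho\in\mathcal P_\theta}\mathbb E\,\Delta(f_{\mathbf z})\ge c\begin{cases}\left(\dfrac{\log m}m\right)^{2\theta/d},&\text{if }\theta\le\frac12\text{ and }4\theta<d,\\[3mm] m^{-1/2},&\text{otherwise.}\end{cases}$$

Our third result gives the exact exponent of the original algorithm.

**Theorem 3.** *(a) Let $r_m=(m\log^{d/2}m)^{-2\theta/(4\theta+d)}$ if $\theta\le1/2$, and $r_m=m^{-1/2}$ otherwise. With $\lambda=1/(mr_m)$, the scheme (1.2) satisfies*

$$\sup_{\rho\in\mathcal P_\theta}\mathbb E\,\Delta(f_{\mathbf z,\lambda})\le Cr_m.$$

*(b) Let $\theta\le1/2$ and $2\theta<d$. For every $\varepsilon>0$ and all large $m$,*

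$$\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P_\theta}\mathbb E\,\Delta(f_{\mathbf z,\lambda})\ge m^{-\frac{2\theta}{4\theta+d}-\varepsilon}.$$

For example, when $d=3$ and $\theta=1/2$, the exponent in (2.1) is $1/12$, the true exponent of (1.2) is $1/5$, and the minimax exponent attained by (1.4) is $1/3$. We do not close the logarithmic gap between the second lines of Theorems 1 and 2, or the factor $m^{o(1)}$ between the two parts of Theorem 3.

Let us compare these results with the literature. Ying and Campbell [18] sharpened the sample error of (1.2) by means of Rademacher chaos. Hamm and Steinwart [5] obtained intrinsic rates for Gaussian SVMs under margin and noise conditions. Lei, Shi and Yuan [7] obtained the exponent $\alpha/(2\alpha+d)$ for logistic classification on manifolds when the log-odds have Besov smoothness $\alpha$.

We regard the exponent $2\theta/(4\theta+d)$ as the present benchmark on $\mathcal P_\theta$, since it can be reached by combining the methods of [5] or [18] with the approximation bounds of [17]. What is new in Theorem 3 is the logarithmic gain and the converse. Theorem 1 beats this benchmark by a power of $m$ for every $d$ and $\theta$.

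Faster rates were known under conditions on the decision boundary. Blaschzyk and Steinwart [2] treat localized SVMs with a rectifiable boundary and margin conditions. Closest to Theorem 1 are the following two results.

- Scott and Nowak [12] obtain $(\log m/m)^{1/d}$ by dyadic trees, also for data on manifolds, when the boundary satisfies a box-counting condition of codimension one.
- Lecué [6] obtains $(\log m/m)^{1-\alpha}$ for Bayes rules on a cube given by dyadic trees with $O(2^{\alpha dj})$ leaves at depth $j$. He assumes that $|f_\rho|$ and the density are bounded away from zero, and his lower bound has no logarithm.

Neither structural condition holds on $\mathcal P_\theta$.

**Example 1.** Let $\theta\le1/2$ and $2\theta<d$. Choose inductively disjoint open geodesic balls $D_k$ with dense union and with radii $h_k$ such that $\sum h_k^{d-2\theta}$ is small. By Lemma 2 below, $f_c=1-2\sum\mathbf 1_{D_k}$ has $\|f_c\|_\theta\le M$. The set $\{f_c=1\}$ is nowhere dense and has positive volume, so the decision boundary has positive volume.

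The advantage of many scales over one, and the logarithm in the minimax rate, parallel familiar phenomena in wavelet estimation [3].

## 3 $L^1$ Approximation of Bayes Rules by Gaussians

From now on, $s=2\theta$ if $\theta\le1/2$, and $s=d$ otherwise.

### 3.1 Some facts on manifolds and Gaussians

Write $B(x,t)$ for closed Euclidean balls and $D(x,t)$ for open geodesic balls. By compactness, $\|x-x'\|\le d_X(x,x')\le C\|x-x'\|$ on $X$ (see [17, Lemma 1]), and

$$V(X\cap B(x,t))\le Ct^d\quad(x\in\mathbb R^n,\ t>0),\qquad V(X\cap B(x,t))\ge ct^d\quad(x\in X,\ t\le2).$$

So for $t\le1$ a maximal $t$-separated subset of $X$ has $\asymp t^{-d}$ points. Summing over dyadic shells gives

$$\int_X(1+\|x-v\|/t)^{-d-2}\,dV(v)\le Ct^d\qquad(x\in\mathbb R^n,\ t>0).\tag{3.1}$$

We use two standard properties of $\mathcal H_\sigma$; see [14, Section 4.3] and [16, Theorem 10.12]. First, the functional $f\mapsto\partial^\alpha f(x)$ is represented by $\partial_x^\alpha K_\sigma(x,\cdot)$. Hence

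$$|f(x)|\le\|f\|_K,\qquad|\partial^\alpha f(x)|\le C_\alpha\sigma^{-|\alpha|}\|f\|_K.\tag{3.2}$$

Second, if $f\in L^2(\mathbb R^n)$ has Fourier transform supported in $B(0,R)$, then $f\in\mathcal H_\sigma$ and

$$\|f\|_K^2\le C\sigma^{-n}e^{\sigma^2R^2/2}\|f\|^2_{L^2(\mathbb R^n)}.\tag{3.3}$$

### 3.2 Regularity of two-valued functions

Define the modulus

$$\omega(f,t)=t^{-d}\iint_{\|x-x'\|\le t}|f(x)-f(x')|\,dV(x)\,dV(x').$$

**Lemma 1.** *If $\rho\in\mathcal P_\theta$, then $\omega(f_c,t)\le Ct^s$ for all $t>0$. If $\theta>1/2$, then $f_c$ is constant almost everywhere.*

*Proof.* Give the unit tangent bundle the Liouville measure $dv$, normalized to project onto $V$. It is invariant under the geodesic flow. Let $\gamma_v$ be the geodesic with initial velocity $v$, and put

$$\delta(t)=\int|f_c(\gamma_v(t))-f_c(\gamma_v(0))|\,dv.$$

For $a,b,e\in\{1,-1\}$ we have $|a-2b+e|=|a-b|+|e-b|$. Therefore, for every smooth $g$,

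$$2\delta(t)=\int|f_c(\gamma_v(t))-2f_c(\gamma_v(0))+f_c(\gamma_v(-t))|\,dv\le4\|f_c-g\|_1+t^2\|\nabla^2g\|_1.$$

Here we bounded the second difference of $g$ by $\int_{-t}^t(t-|t'|)\,|\nabla^2g|(\gamma_v(t'))\,dt'$ and used invariance. Thus $\delta(t)\le2\mathbb K(f_c,t^2)\le2Mt^{2\theta}$. Geodesic polar coordinates now give

$$\omega(f_c,t)\le Ct^{-d}\int_0^{Ct}\delta(t')\,t'^{\,d-1}dt'\le Ct^{2\theta}.$$

Invariance also gives $\delta(t)\le k\,\delta(t/k)$ for $k\in\mathbb N$. If $\theta>1/2$, letting $k\to\infty$ shows that $\delta$ vanishes. Then $\omega(f_c,\cdot)$ vanishes and $f_c$ is constant almost everywhere. □

**Lemma 2.** *If $\theta\le1/2$ and $h$ is small enough, then $\|\mathbf 1_{D(p,h)}\|_\theta\le Ch^{d-s}$ for all $p\in X$.*

*Proof.* Write $D=D(p,h)$. For $t\ge h$, we have $\mathbb K(\mathbf 1_D,t^2)\le V(D)\le Ch^{d-s}t^s$.

For $t<h$, take $g=\zeta((d_X(p,\cdot)-h)/t)$, where $\zeta$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Then $g$ differs from $\mathbf 1_D$ only on a shell of volume at most $Ch^{d-1}t$. In normal coordinates one sees that $|\nabla g|+|\nabla^2g|\le Ct^{-2}$ there. Hence $\mathbb K(\mathbf 1_D,t^2)\le Ch^{d-1}t\le Ch^{d-s}t^s$. □

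### 3.3 Approximation by windowed Gaussians

**Definition 2.** *A **bump** of level $j$ with center $p\in X$ is a function $\psi\in C^\infty(\mathbb R^n)$ supported in $B(p,2^{1-j})$ such that $|\partial^\alpha\psi|\le2^{j|\alpha|}$ for $|\alpha|\le n+1$.*

We first expand $f_c$ sparsely in bumps, and then expand each bump in windowed Gaussians.

**Lemma 3.** *Let $\rho\in\mathcal P_\theta$. There are finite families $\mathcal B_j$ of bumps of level $j$, and real numbers $c_\psi$, such that for all $j,k\ge0$,*

$$\sum_{\psi\in\mathcal B_j}|c_\psi|\le C2^{j(d-s)},\qquad\Big\|f_c-\sum_{j=0}^k\sum_{\psi\in\mathcal B_j}c_\psi\psi\Big\|_1\le C2^{-ks}.$$

*Proof.* Let $N_j$ be a maximal $2^{-j}$-separated subset of $X$, ordered in any way. A point of $\mathbb R^n$ lies in at most $5^n$ of the balls $B(p,2^{1-j})$, $p\in N_j$. Fix a smooth $\zeta:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For $p\in N_j$ put

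$$\psi_{jp}(x)=\zeta(2^j(x-p))\prod_{p'\in N_j,\ p'<p}\big(1-\zeta(2^j(x-p'))\big).$$

Then $\sum_p\psi_{jp}=1$ on $X$. By the bounded overlap, each $\psi_{jp}$ and each product $\psi_{jp}\psi_{j-1,p'}$ is a fixed constant times a bump of level $j$ with center $p$.

Let $a_{jp}$ be the mean of $f_c$ on $X_{jp}=X\cap B(p,2^{1-j})$, and let $Q_j=\sum_pa_{jp}\psi_{jp}$. Then

$$\|f_c-Q_j\|_1\le C2^{jd}\sum_p\iint_{X_{jp}\times X_{jp}}|f_c(x)-f_c(x')|\,dV\,dV\le C\omega(f_c,2^{2-j})\le C2^{-js}.$$

For $j\ge1$, we have on $X$

$$Q_j-Q_{j-1}=\sum_{p,p'}(a_{jp}-a_{j-1,p'})\,\psi_{jp}\psi_{j-1,p'},$$

where the sum is over $p\in N_j$ and $p'\in N_{j-1}$ with $\|p-p'\|\le6\cdot2^{-j}$. Each $|a_{jp}-a_{j-1,p'}|$ is at most the mean of $|f_c(x)-f_c(x')|$ over $X_{jp}\times X_{j-1,p'}$. These product sets have bounded overlap, and $\|x-x'\|\le12\cdot2^{-j}$ on them. So

$$\sum_{p,p'}|a_{jp}-a_{j-1,p'}|\le C2^{jd}\omega(f_c,12\cdot2^{-j})\le C2^{j(d-s)}.$$

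Finally, $Q_0$ has boundedly many terms and $|a_{0p}|\le1$. Telescoping proves the lemma. □

**Lemma 4.** *Let $\psi$ be a bump of level $j$ with center $p$, and let $u\in B(p,2^{1-j})$. Then $\psi=\chi_{uj}\sum_{l\ge0}g_l$, where $g_l\in\mathcal H_{2^{-j-l}}$ and $\|g_l\|_K\le C2^{-l}$.*

*Proof.* By translation and dilation we may assume $u=0$ and $j=0$. The function $\psi(x)e^{\|x\|^2/2}$ is supported in $B(0,4)$, and its derivatives up to order $n+1$ are bounded by $C$. Define $g_0$ by restricting its Fourier transform to $\|\xi\|\le1$. For $l\ge1$, define $g_l$ by restricting it to $2^{l-1}<\|\xi\|\le2^l$.

Plancherel's theorem gives $\|g_l\|_{L^2(\mathbb R^n)}\le C2^{-l(n+1)}$. By (3.3), $\|g_l\|_K^2\le C2^{ln-2l(n+1)}\le C4^{-l}$. The series converges to $\psi(x)e^{\|x\|^2/2}$ in $L^2$, and also uniformly by (3.2). □

**Proposition 1.** *Let $\rho\in\mathcal P_\theta$, and let $k$ be the largest integer with $2^{-kd}\ge\tau$. Then*

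$$\mathbb E\min_g\{\mathcal E_{\mathbf z}(F_g)+\Omega(g)\}\le\mathcal E(f_c)+C\tau^{s/d}+C\sqrt\tau\sum_{j=0}^k2^{j(d/2-s)}.$$

*Proof.* Note that $0\le k\le J$. We build a family $g$ from the bumps $\psi\in\mathcal B_j$ with $j\le k$. Let $p$ be the center of $\psi$.

If $B(p,2^{1-j})$ contains no sample point, then $\psi$ vanishes on the sample and we discard it. Otherwise, choose a sample point $u$ in this ball, apply Lemma 4, and add $c_\psi g_l$ to $g_{ujl}$ for $0\le l\le J$. The omitted tail of the series is at most $C|c_\psi|\chi_{uj}/m$ in absolute value.

The point $u$ is random, but its window has the deterministic envelope

$$\chi_{uj}(x)^2\le\chi_{uj}(x)\le e^2\exp(-4^j\|x-p\|^2/4).$$

By (3.1), the $\rho_X$-integral of the envelope is at most $C2^{-jd}$. Since $\tau\le2^{-jd}$, Jensen's inequality shows that $\psi$ contributes at most $C\sqrt\tau\,|c_\psi|2^{-jd/2}$ to $\mathbb E\,\Omega(g)$. Lemma 3 therefore gives

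$$\mathbb E\,\Omega(g)\le C\sqrt\tau\sum_{j=0}^k2^{j(d/2-s)}$$

and

$$\mathbb E\,\frac1m\sum_{i=1}^m|F_g(x_i)-f_c(x_i)|\le C2^{-ks}+\frac Cm\sum_{j=0}^k2^{-js}\le C\tau^{s/d}.$$

The claim follows because $\phi$ is 1-Lipschitz. □

### 3.4 Approximation with a single variance

The convolution operator of [17] gives error $O(\sigma^s)$ with squared norm $O(\sigma^{-d})$. We add a band-limited correction that lowers the error without changing the order of the norm. Trading frequency against norm through (3.3) is an idea used for a fixed variance in [13].

**Proposition 2.** *Let $\theta\le1/2$ and $\rho\in\mathcal P_\theta$. For all small $\sigma$ there is $g\in\mathcal H_\sigma$ with*

$$\|g\|_K^2\le C\sigma^{-d},\qquad\|g-f_c\|_1\le C\big(\sigma/\sqrt{\log(1/\sigma)}\big)^s.$$

*Proof.* Let $\Phi$ be a radial Schwartz function on $\mathbb R^n$ whose integral over a $d$-dimensional subspace is $1$. For $t\le1$ put

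$$I_t^\Phi f(x)=t^{-d}\int_X\Phi((x-v)/t)f(v)\,dV(v).$$

Uniformly in $x\in X$, the manifold near $x$ is a graph $v=v(u)$ over its tangent space, with $\|u\|\le\|v-x\|\le\|u\|+C\|u\|^3$ and $dV=(1+O(\|u\|^2))\,du$. The rest of $X$ is at distance at least $c$ from $x$. Hence

$$|I_t^\Phi1(x)-1|\le Ct^2+Ct^{-d}\int_{\mathbb R^d}\Big(\frac{\|u\|^3}t+\|u\|^2\Big)\Big(1+\frac{\|u\|}t\Big)^{-d-4}du\le Ct^2.\tag{3.4}$$

Summing over dyadic shells gives

$$t^{-d}\iint\Big(1+\frac{\|x-v\|}t\Big)^{-d-2}|f(x)-f(v)|\,dV\,dV\le C\sum_{i\ge0}4^{-i}\omega(f,2^it).\tag{3.5}$$

Since $s\le1$, these two estimates show that

$$\|I_t^\Phi f-f\|_1\le Ct^s\quad\text{whenever }\|f\|_1\le C\text{ and }\omega(f,t')\le Ct'^s\text{ for all }t'\ge t.\tag{3.6}$$

First take $\Phi(v)=(2\pi)^{-d/2}e^{-\|v\|^2/2}$, and put $f_1=I_\sigma^\Phi f_c$ and $f_2=f_c-f_1$. By (3.1) and (3.6),

$$\|f_1\|_K^2\le C\sigma^{-2d}\iint K_\sigma\,dV\,dV\le C\sigma^{-d},\qquad\|f_2\|_\infty\le C,\qquad\|f_2\|_1\le C\sigma^s.$$

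Let $h=\sigma/\sqrt{2s\log(1/\sigma)}$, so that $\sigma^2\le h\le\sigma$. We claim that $\omega(f_2,t)\le Ct^s$ for $t\ge h$. For $t\ge\sigma$, this follows from $\omega(f_2,t)\le C\|f_2\|_1$. For $h\le t\le\sigma$ and $x,x'\in X$ with $\|x-x'\|\le t$, (3.4) and the mean value theorem give

$$|f_1(x)-f_1(x')|\le C\sigma^2+\frac{Ct}{\sigma^{d+1}}\int_X\Big(1+\frac{\|x-v\|}\sigma\Big)^{-d-2}|f_c(v)-f_c(x)|\,dV(v).$$

By (3.5), $\omega(f_1,t)\le C(\sigma^2+t\sigma^{s-1})\le Ct^s$. Together with Lemma 1, this proves the claim.

Next take $\Phi$ with Fourier transform supported in $B(0,1)$. For instance, normalize the square of a nonzero real radial Schwartz function with spectrum in $B(0,1/2)$. Put $f_3=I_h^\Phi f_2$ and $g=f_1+f_3$. By (3.6), $\|g-f_c\|_1=\|f_3-f_2\|_1\le Ch^s$.

Moreover, $\|f_3\|_{L^\infty(\mathbb R^n)}\le C$ and $\|f_3\|_{L^1(\mathbb R^n)}\le Ch^{n-d}\sigma^s$. So (3.3) yields

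$$\|f_3\|_K^2\le C\sigma^{-n}e^{\sigma^2/2h^2}h^{n-d}\sigma^s=C\sigma^{-n}h^{n-d}\le C\sigma^{-d}.\qquad\square$$

## 4 Learning Rates

Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. We use the contraction inequality with an offset [8]. If $\varphi_i$ are 1-Lipschitz, $\kappa>0$, and $b,t_i$ are real functions of a parameter $g$, then

$$\mathbb E\sup_g\Big\{\kappa\sum_i\epsilon_i\varphi_i(t_i(g))-b(g)\Big\}\le\mathbb E\sup_g\Big\{\kappa\sum_i\epsilon_it_i(g)-b(g)\Big\}.\tag{4.1}$$

### 4.1 Learning rates for the windowed SVM

The following estimate involves no geometry, which is why the constant in $\Omega$ can be fixed in advance.

**Proposition 3.** *For every $\rho$,*

$$\mathbb E\,\mathcal E(\Pi F_{\mathbf z})\le\mathbb E\min_g\{\mathcal E_{\mathbf z}(F_g)+\Omega(g)\}+\frac2m.$$

*Proof.* Let $L=\log m$, let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $U$ be the set of all $x_i$ and $x_i'$. For $u\in U$ put

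$$S_{uj}=\sum_i\chi_{uj}(x_i)^2,\qquad\bar S_{uj}=S_{uj}+\sum_i\chi_{uj}(x_i')^2.$$

There are at most $2m(J+1)^2\le m^3$ triples $(u,j,l)$. Exchanging $(x_i,y_i)$ with $(x_i',y_i')$ preserves $U$, the numbers $\bar S_{uj}$ and the law of $(\mathbf z,\mathbf z')$.

*Step 1: Symmetric weights.* Fix both samples and make each exchange independently with probability $1/2$. Then $S=S_{uj}$ is a sum of independent $[0,1]$-valued variables with total mean $\bar S/2$. So

$$\mathbb Ee^{-S}\le e^{-(1-1/e)\bar S/2}\le e^{-5\bar S/16}.$$

The event $16(S+L)<\bar S$ requires $\bar S>16L$. By Markov's inequality, its probability is then at most $e^{-L-\bar S/4}\le m^{-5}$. Hence, with probability at least $1-m^{-2}$, every family in (1.4) satisfies

$$\Omega(g)\ge\bar\Omega(g):=\frac{6\sqrt L}m\sum_{u,j,l}\bar S_{uj}^{1/2}\|g_{ujl}\|_K.$$

*Step 2: Symmetrization.* Let $\mathcal G$ be the set of families indexed by $u\in U$ and $0\le j,l\le J$ with $\bar\Omega(g)\le2$. Truncated losses lie in $[0,2]$, and $0\in\mathcal G$. By Step 1,

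$$\mathbb E\{\mathcal E(\Pi F_{\mathbf z})-\mathcal E_{\mathbf z}(\Pi F_{\mathbf z})-\Omega(g_{\mathbf z})\}\le\frac2{m^2}+\mathbb E\sup_{g\in\mathcal G}\{\mathcal E_{\mathbf z'}(\Pi F_g)-\mathcal E_{\mathbf z}(\Pi F_g)-\bar\Omega(g)\}.$$

Both $\mathcal G$ and $\bar\Omega$ are invariant under the exchanges. So we may insert random signs, split the supremum into two halves, and apply (4.1). This bounds the last expectation by

$$\mathbb E\sup_{g\in\mathcal G}\Big\{\frac2m\sum_i\epsilon_iF_g(x_i)-\bar\Omega(g)\Big\}.\tag{4.2}$$

*Step 3: The dual norm.* Put

$$Z=\max_{u,j,l}\ \bar S_{uj}^{-1/2}\Big\|\sum_i\epsilon_i\chi_{uj}(x_i)K_{2^{-j-l}}(x_i,\cdot)\Big\|_K.$$

By the reproducing property, the supremum in (4.2) is at most $2\big(Z/(3\sqrt L)-1\big)_+$. For vectors $v_i$ in a Hilbert space, Pinelis' inequality [10, Theorem 3.5] gives

$$\operatorname{Prob}\Big\{\Big\|\sum\epsilon_iv_i\Big\|>t\Big(\sum\|v_i\|^2\Big)^{1/2}\Big\}\le2e^{-t^2/2}.$$

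Thus $\operatorname{Prob}\{Z>3\sqrt L\}\le2m^{-3/2}$. Also $Z\le\sqrt m$ by the Cauchy–Schwarz inequality. So (4.2) is at most $4/(3m\sqrt L)\le1/m$. Since $\mathcal E_{\mathbf z}(\Pi F_{\mathbf z})\le\mathcal E_{\mathbf z}(F_{\mathbf z})$, the proposition follows. □

**Proof of Theorem 1.** By (1.1) and Propositions 1 and 3,

$$\mathbb E\,\Delta(F_{\mathbf z})\le C\tau^{s/d}+C\sqrt\tau\sum_{j=0}^k2^{j(d/2-s)},\qquad2^{kd}\le1/\tau.$$

The first case of the theorem is the case $s<d/2$. There the sum is at most $C\tau^{s/d-1/2}$. If $s\ge d/2$, the sum is at most $k+1\le C\log m$. □

### 4.2 Learning rates for flexible variances

The reduction to a Rademacher chaos in the next lemma follows Ying and Campbell [18].

**Lemma 5.** *For any points $x_1,\dots,x_m$,*

$$\mathbb E\sup_{\sigma>0}\Big\|\sum_i\epsilon_iK_\sigma(x_i,\cdot)\Big\|_K^2\le Cm.\tag{4.3}$$

*Consequently, for $\kappa>0$, the nonnegative variable*

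$$W(\kappa)=\sup_{\sigma>0}\ \sup_{f\in\mathcal H_\sigma}\{\mathcal E(f)-\mathcal E_{\mathbf z}(f)-\kappa\|f\|_K^2\}$$

*satisfies $\mathbb EW(\kappa)\le C/(m\kappa)$.*

*Proof.* Order the $P=\binom m2$ pairs $i<i'$ by increasing distance. Let $\Sigma_k$ be the sum of $\epsilon_i\epsilon_{i'}$ over the first $k$ pairs. The values $K_\sigma(x_i,x_{i'})\in[0,1]$ are nonincreasing in this order. By Abel summation, the squared norm in (4.3) is at most $m+2\max_k|\Sigma_k|$.

Bonami's inequality [9, Chapter 9] states that $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ for polynomials $Q$ of degree two in the signs. So a sum over $2^j$ pairs has fourth moment at most $81\cdot4^j$. Each $\Sigma_k$ is a sum of dyadic blocks, at most one of each length. Hence

$$\mathbb E\max_k|\Sigma_k|\le\sum_{2^j\le P}(P2^{-j}\cdot81\cdot4^j)^{1/4}\le C\sqrt P,$$

which proves (4.3). Symmetrization and (4.1) then give

$$\mathbb EW(\kappa)\le\mathbb E\sup_{\sigma,f}\Big\{\frac2m\sum_i\epsilon_if(x_i)-\kappa\|f\|_K^2\Big\}=\frac1{\kappa m^2}\,\mathbb E\sup_\sigma\Big\|\sum_i\epsilon_iK_\sigma(x_i,\cdot)\Big\|_K^2.\qquad\square$$

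**Proof of Theorem 3(a).** By (1.1), (1.3) and Lemma 5, for every $\sigma$ and every $g\in\mathcal H_\sigma$,

$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\le\frac C{m\lambda}+\frac1m+A\|g-f_c\|_1+\lambda\|g\|_K^2.$$

The first two terms are $O(r_m)$. Since $\Delta\le1$, we may assume $m$ is large.

If $\theta\le1/2$, apply Proposition 2 with $\sigma=r_m^{1/s}\sqrt{\log m}$. Then $\log(1/\sigma)\asymp\log m$ and $\lambda\sigma^{-d}=r_m$, so the last two terms are $O(r_m)$.

If $\theta>1/2$, then $f_c$ is constant almost everywhere. Take $g=\pm K_\sigma(0,\cdot)$ and let $\sigma\to\infty$. The last two terms together tend to $\lambda=r_m$. □

## 5 Lower Bounds

All distributions in this section have marginal $\mu=V/V(X)$. Those with constant $f_\rho$ lie in $\mathcal P_\theta$.

Suppose $\theta\le1/2$. Since $M>V(X)$, Lemma 2 gives $a_0>0$ with the following property. If $h$ is small, $G=\lfloor a_0h^{s-d}\rfloor$, and $D_1,\dots,D_G$ are disjoint geodesic balls of radius $h$, then

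$$f_\rho=\frac12-\sum_{k=1}^G\mathbf 1_{D_k}\tag{5.1}$$

defines a member of $\mathcal P_\theta$. For this distribution, $\Delta(f)=\frac12\mu\{\operatorname{sgn}f\ne f_c\}$.

### 5.1 Lower bounds for all algorithms

We use the standard inequalities of Fano and Pinsker; see [11].

**Proof of Theorem 2.** Suppose $\theta\le1/2$ and $4\theta<d$. Let $h=(b\tau)^{1/d}$, with a small constant $b>0$. Choose $\asymp h^{-d}$ disjoint geodesic balls of radius $h$, and form $G$ groups of $P\asymp h^{-s}$ balls each. Select one ball from each group, uniformly and independently, and define $\rho$ by (5.1).

Fix a group and condition on the selections in the other groups. The $P$ possible laws of $\mathbf z$ have pairwise Kullback–Leibler divergence at most $Cmh^d=Cb\log m$. By Fano's inequality, any guess of the selected ball is wrong with probability at least

$$1-\frac{Cb\log m+\log2}{\log P}.$$

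This is at least $1/2$ for small $b$ and large $m$, because $\log P\ge\frac s{2d}\log m$.

Take as a guess the ball whose Bayes rule is closest to $\operatorname{sgn}f_{\mathbf z}$ in $L^1$ on the union of the group. If the guess is wrong, the triangle inequality shows that $\operatorname{sgn}f_{\mathbf z}\ne f_c$ on a subset of this union of measure at least $ch^d$. Summing over the groups, the average of $\mathbb E\,\Delta(f_{\mathbf z})$ over the selections is at least $cGh^d\ge c\tau^{s/d}$.

For the second bound, take $f_\rho\equiv\pm\delta$ with $\delta=1/(4\sqrt m)$. The two laws of $\mathbf z$ have divergence at most $3m\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$. So the two expected excess errors add up to at least $\delta/2$. □

### 5.2 Lower bounds for flexible variances

Let $\theta\le1/2$ and $s<d$, and put

$$h_*=m^{-1/(2s+d)},\qquad r=h_*^s,\qquad\lambda_*=rh_*^d=\frac1{mr}.$$

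Let $q=m^\eta$, where $\eta>0$ is fixed and so small that $q^{d+4}r\to0$. Constants may now depend on $\eta$. We take $m$ large, and all thresholds and $o(1)$ terms are uniform in $\lambda$. Write $f=f_{\mathbf z,\lambda}$.

We show that a large $\lambda$ makes the algorithm miss small balls, while a small $\lambda$ makes it fit noise.

**Proposition 4.** *If $\lambda>\lambda_*$, then $\mathbb E\,\Delta(f)\ge crq^{-2ds/(d-s)}$ for some $\rho\in\mathcal P_\theta$.*

*Proof.* Let $\ell=h_*/q$ and $h=h_*q^{-2d/(d-s)}\le\ell$. Then $G\ell^d\asymp rq^d\to0$, so there are $G$ disjoint balls $D(p_k,\ell)$. Use (5.1) with $D_k=D(p_k,h)$. The total measure of the $D_k$ is at most $Ch^s\le Cr$.

*Step 1: $f$ is close to a constant.* On $[0,\infty)$, the convex function

$$\Lambda(t)=\lambda t^2+1-\tfrac12\min\{t,1\}$$

has its minimum at $a=\min\{1,1/(4\lambda)\}$. It satisfies

$$\Lambda(t)-\Lambda(a)\ge\lambda(t-a)^2,\qquad\Lambda(a/2)-\Lambda(a)\ge a/16.\tag{5.2}$$

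Let $\bar y$ be the mean label. Testing (1.3) with $aK_\sigma(0,\cdot)$ and letting $\sigma\to\infty$ gives

$$\mathcal O(\hat\sigma)\le\Lambda(a)+a|\bar y-\tfrac12|+4a/m.$$

Here $\mathbb E|\bar y-\frac12|\le Cr+m^{-1/2}\le Cr$. Put $\kappa=\lambda_*/(16a)\le\lambda/4$ and $\nu=\|f\|_K$. By Lemma 5, $\mathbb EW(\kappa)\le Car$. So, with probability at least $1/2$,

$$\mathcal E(f)+\lambda\nu^2\le\Lambda(a)+\kappa\nu^2+Car.\tag{5.3}$$

We work on this event.

Let $b=\min\{\nu,1\}$ and $t=f_c(x)f(x)$, so that $|t|\le\nu$. The conditional hinge risk at $x$ is

$$\tfrac34(1-t)_++\tfrac14(1+t)_+\ge1-\tfrac b2+\tfrac14|t-b|.$$

Hence the left side of (5.3) is at least $\Lambda(\nu)+\frac14\int|f-bf_c|\,d\mu$. By (5.2),

$$\kappa\nu^2\le2\kappa(\nu-a)^2+2\kappa a^2\le\tfrac12(\Lambda(\nu)-\Lambda(a))+ar.$$

It follows that $\Lambda(\nu)-\Lambda(a)\le Car$ and $\|f-bf_c\|_1\le Car$. Now (5.2) gives $b\ge a/2$ and $(\nu-a)^2\le Car/\lambda$. Since $a\lambda\ge\lambda_*$, the function $g=f/b$ satisfies

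$$\|g-1\|_1\le Cr,\qquad\|g\|_K^2\le8+\frac{Cr}{a\lambda}\le Ch_*^{-d}.\tag{5.4}$$

*Step 2: $f$ misses most balls.* By (5.4) and (3.1),

$$\tfrac12V(X)\le\int_Xg\,dV\le\|g\|_K\Big(\iint K_{\hat\sigma}\,dV\,dV\Big)^{1/2}\le C(\hat\sigma/h_*)^{d/2}.$$

Thus $\hat\sigma\ge ch_*$. Fix an integer $k_0>1/\eta$. By (3.2), in normal coordinates on $D(p_k,\ell)$, the function $g$ is within $C\sqrt m\,q^{-k_0}=o(1)$ of a polynomial $Q$ of degree less than $k_0$.

If $g<0$ somewhere in this ball, then $\sup|Q-1|\ge1/2$ there. Equivalence of norms on polynomials of bounded degree then gives $\int_{D(p_k,\ell)}|g-1|\,dV\ge c\ell^d$. By (5.4), this happens for at most $Cr\ell^{-d}\le G/2$ indices. For every other index, all of $D_k$ is misclassified. So $\Delta(f)\ge cGh^d\ge ch^s$, which is the stated bound. □

**Proposition 5.** *If $\lambda\le\lambda_*$, then $\mathbb E\,\Delta(f)\ge crq^{-2d-4}$ for some $\rho\in\mathcal P_\theta$.*

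*Proof.* Take $f_\rho\equiv\delta=r/q^2$, so that $\Delta(f)=\delta\,\mu\{f<0\}$. We show that $\mu\{f<0\}\ge cq^{-2d-2}$ with probability $1-o(1)$. Put $T=\max\{m\lambda,1\}\le1/r$.

The $x_i$ are almost surely distinct. Let $u_\sigma=\sum_iy_iK_\sigma(x_i,\cdot)$. For $0<t\le1$, the objective of $tu_\sigma$ tends to $1-t+m\lambda t^2$ as $\sigma\to0$. Taking $t=1$ and $t=1/(2T)$ in (1.3) gives

$$\mathcal O(\hat\sigma)\le\min\{2m\lambda,\ 1-1/(8T)\}.\tag{5.5}$$

The optimality conditions at $\hat\sigma$ read

$$f=\sum_i\alpha_iy_iK_{\hat\sigma}(x_i,\cdot),\qquad\alpha_i=\frac{\beta_i}{2m\lambda},\qquad0\le\beta_i\le1,$$

with $\beta_i=1$ if $y_if(x_i)<1$ and $\beta_i=0$ if $y_if(x_i)>1$. They imply $2\lambda\sum\alpha_i=\mathcal E_{\mathbf z}(f)+2\lambda\|f\|_K^2$. So (5.5) gives

$$\sum_i\alpha_i\le2m,\qquad\|f\|_K^2\le2m.\tag{5.6}$$

*Step 1: A bound for the variance.* Define $\sigma_1$ by $m\sigma_1^d=qT^2$. Let $\mathcal F$ be the union over $\sigma\ge\sigma_1$ of the balls of radius $\sqrt{2m}$ in $\mathcal H_\sigma$. Partition $X$ into $O(\ell^{-d})$ sets of diameter at most $\ell=\sigma_1q^{-1/(2d)}$.

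By (3.2), on each set every member of $\mathcal F$ is within $1/m$ of a Taylor polynomial of a fixed degree. In the variable rescaled by $\ell$, its coefficients are $O(\sqrt m)$. Rounding them gives a uniform $2/m$-net of $\mathcal F$ on $X$ with log-cardinality at most $C\ell^{-d}\log m$. Hoeffding's inequality and a union bound yield

$$\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_iy_i\Pi g(x_i)\le\delta+\frac2m+\frac{C\sqrt{\log m}}{q^{1/4}T}=o(1/T).$$

The supremum is nonnegative. On the other hand, (5.5) gives $\frac1m\sum y_i\Pi f(x_i)=1-\mathcal E_{\mathbf z}(\Pi f)\ge1/(8T)$. By Markov's inequality and (5.6), $\hat\sigma\le\sigma_1$ with probability $1-o(1)$.

*Step 2: A bound for the norm.* Split $y_i=(y_i-\delta)+\delta$ in $u_\sigma$. Symmetrize the centered part with independent labels $y_i'$, and apply (4.3) to the indices with $y_i\ne y_i'$. For the other part, use that $K_\sigma$ increases with $\sigma$. This gives

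$$\mathbb E\sup_{\sigma\le\sigma_1}\|u_\sigma\|_K^2\le Cm+C\delta^2(m+m^2\sigma_1^d)\le Cm.$$

Also $\lambda\|f\|_K^2\le1-\mathcal E_{\mathbf z}(f)\le\langle f,u_{\hat\sigma}\rangle/m$, so $\|f\|_K\le\|u_{\hat\sigma}\|_K/(m\lambda)$. Use this if $T>1$, and (5.6) if $T=1$. With probability $1-o(1)$ we obtain

$$\|f\|_K^2\le qm/T^2.\tag{5.7}$$

*Step 3: The case $m\hat\sigma^d\le1/q$.* Let $t=(m\sqrt q)^{-1/d}$, so that $t/\hat\sigma\ge q^{1/(2d)}$. A given sample point has another within distance $3t$ with probability $O(q^{-1/2})$. Hence, with probability $1-o(1)$, at least $m/3$ sample points have label $-1$ and no such neighbor.

Let $x_i$ be one of them. If $\beta_i=1$, then $\alpha_i\ge1/(2m)$. Otherwise $f(x_i)\le-1$, and (5.6) gives $\alpha_i\ge1-2me^{-9t^2/2\hat\sigma^2}\ge1/2$. In both cases, on $B(x_i,t)$,

$$f\le-\frac1{2m}e^{-t^2/2\hat\sigma^2}+2me^{-2t^2/\hat\sigma^2}<0.$$

These balls are disjoint, so $\mu\{f<0\}\ge cmt^d=cq^{-1/2}$.

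*Step 4: Negative values when $1/q\le m\hat\sigma^d\le qT^2$.* Apply Chernoff's bound to balls with dyadic radii and centers in nets. With probability $1-o(1)$, every ball $B(p,t)$ with $p\in X$ and $q/m\le t^d\le1$ then contains $\asymp mt^d$ sample points. Condition on such $x_1,\dots,x_m$.

Take a grid of $O(m^2\log m)$ variances in the present range, with logarithmic spacing at most $m^{-2}$. For a grid value $\sigma$, put $N=m\sigma^d$ and $R=q^{2/d}\sigma$. Then $q/m\le R^d\le1/q$. Choose, without using the labels, $P\asymp R^{-d}$ sample points $p_k$ with mutual distances at least $6R$. This is possible by moving each point of a maximal $8R$-separated set by at most $R$. Define

$$S_k=\sum_{x_i\in B(p_k,R)}y_iK_\sigma(x_i,p_k),\qquad v_k=\sum_{x_i\in B(p_k,R)}K_\sigma(x_i,p_k)^2.$$

We always have $v_k\ge1$, and $v_k\ge cN$ if $N\ge q$. Thus $v_k\ge cN/q$.

For uniform signs, $\mathbb ES_k^4\le3v_k^2$. So symmetry and the Paley–Zygmund inequality give $\operatorname{Prob}\{S_k\le-\sqrt{v_k}/2\}\ge3/32$. The actual labels in $B(p_k,R)$ are within total variation distance $C\delta\sqrt{mR^d}\le Cq^{-1/2}$ of uniform signs. Moreover, the $S_k$ are independent. By Hoeffding's inequality, with probability at least $1-e^{-cP}$, at least $P/20$ indices satisfy

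$$S_k\le-c\sqrt{N/q}.\tag{5.8}$$

Since $P\ge cq$, this holds for all grid values at once with probability $1-o(1)$.

Now let $\sigma$ be the grid value nearest to $\hat\sigma$. Since $|\partial K_\sigma/\partial\log\sigma|\le1$, replacing $K_\sigma$ by $K_{\hat\sigma}$ changes $S_k$ by at most $1/m$.

Take an index satisfying (5.8). Either $f(x_i)\le-1$ at some sample point of $B(p_k,R)$, or every point of this ball with label $-1$ has $\beta_i=1$. In the second case $\beta_iy_i\le y_i$ throughout the ball. Since $\sqrt{N/q}\ge1/q$, we then get

$$2m\lambda f(p_k)\le S_k+\frac1m+me^{-R^2/2\hat\sigma^2}\le-c\sqrt{N/q}.$$

Recall that $N\le qT^2$. In both cases, therefore, there is $p_k'\in X\cap B(p_k,R)$ with

$$f(p_k')\le-\gamma,\qquad\gamma=c\sqrt{N/q}\,/\,T.\tag{5.9}$$

*Step 5: From negative values to volume.* Let $\xi_k$ maximize the Euclidean gradient norm $\|\nabla f\|$ on $B(p_k,2R)$, and let $e_k$ be a unit vector along $\nabla f(\xi_k)$. The functionals $g\mapsto\hat\sigma\,\partial_{e_k}g(\xi_k)$ on $\mathcal H_{\hat\sigma}$ have norm $1$. The inner product of two distinct ones is at most $(1+t^2)e^{-t^2/2}\le1/m$ in absolute value, where $t=\|\xi_k-\xi_{k'}\|/\hat\sigma\ge q^{2/d}$.

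Since $P\le m$, their Gram matrix has norm at most $2$. By (5.7),

$$\sum_k\hat\sigma^2\|\nabla f(\xi_k)\|^2\le2qm/T^2.$$

So $\hat\sigma\|\nabla f(\xi_k)\|\le C\sqrt{qm/P}/T\le Cq^2\gamma$ for all but at most $P/40$ indices. At least $P/40$ indices satisfy both this bound and (5.9). For each of them, $f<0$ on $B(p_k',c\sigma q^{-2})\subset B(p_k,2R)$. These balls are disjoint, so

$$\mu\{f<0\}\ge cP\sigma^dq^{-2d}\ge cq^{-2d-2}.$$

Together with Steps 1 and 3, this proves the proposition. □

**Proof of Theorem 3(b).** We have $r=m^{-2\theta/(4\theta+d)}$. Apply Propositions 4 and 5 with $\eta$ so small that also $\eta\max\{2ds/(d-s),\,2d+4\}<\varepsilon$. □
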